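# Pricing and Stocking at the √(KT) Rate Under Contextual and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer sees a context, sets a price and a stock level, and observes only its sales. Unsold units carry over. Mean demand is an unknown combination of $K$ known basis functions, and the noise law is unknown. Han, Ding and Zhang [2026] gave regret bounds of $\tilde O(K\sqrt T)$ for strongly concave revenue and $\tilde O(K^{2/3}T^{2/3})$ in general. We obtain regret $\tilde O(\sqrt{KT}+K^2)$ without concavity, without a noise density, and without any condition on the feature covariance. The guarantee holds against the optimal dynamic policy, so it also covers instances where leftover stock makes the myopic benchmark unattainable. A lower bound of $\Omega(\sqrt{KT})$ holds already for strongly concave instances. The minimax regret is therefore $\tilde\Theta(\sqrt{KT})$ for $T\ge K^3$, with or without concavity.

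## 1 Introduction

A stocking decision determines both what a retailer can sell and what it can learn, because a stockout hides the rest of the demand. Han, Ding and Zhang [2026], henceforth HDZ, studied this trade-off when demand depends on price and context through $K$ basis functions. Their policy first stocks enough to see all demand and then commits to an estimate. Without concavity, this gives regret of order $T^{2/3}$.

A faster rate requires learning while stocking almost optimally, which raises three difficulties. First, sales are a biased signal of demand, and the bias depends on the unknown noise law. Second, leftover stock constrains later decisions, so the best policy need not be myopic. Third, the state depends on past noise, which destroys the independence behind the usual $\sqrt{KT}$ analyses of linear bandits.

| Paper | Context | Mean demand | Upper bound | Assumptions |
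|---|---|---|---|---|
| Chen et al. [2024] | No | Nonparametric | $\sqrt T$ | Smooth, concave |
| Chen et al. [2024] | No | Nonparametric | $T^{3/5}$ | Smooth |
| Han, Liang et al. [2026] | Yes | Nonparametric | Exponent above $3/5$ | Density bounds, no carryover |
| HDZ | Yes | $K$ basis functions | $K\sqrt T$ | Strongly concave, density bound |
| HDZ | Yes | $K$ basis functions | $K^{2/3}T^{2/3}$ | Differentiable |
| **This paper** | Yes | $K$ basis functions | $\sqrt{KT}+K^2$ | Lipschitz in price, any bounded noise |

*Table 1: Regret under censored demand, up to logarithmic factors.*

We make three contributions.

1. **A sharp rate without concavity.** Theorem 4.1 improves both bounds of HDZ, up to logarithms, for arbitrary bounded noise. Theorem 4.2 shows that its leading term is optimal in both $K$ and $T$.
2. **The dynamic benchmark.** We compete with the best admissible policy that knows the instance. This benchmark equals that of HDZ whenever any policy has sublinear regret against theirs (Proposition 1).
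3. **Regression from censored sales.** We construct an estimator whose pointwise confidence width carries no factor $\sqrt K$. After calibration, it needs only a lower part of the demand distribution.

The $\Omega(T^{2/3})$ lower bound of HDZ does not conflict with our result. Their construction hides a bump in one of many price intervals. Such a family needs a number of basis functions that grows with $T$, and $\sqrt{KT}=T^{2/3}$ at $K=T^{1/3}$.

### 1.1 Related Work

**Dynamic pricing.** Without inventory or censoring, Zhao et al. [2024] obtain the $\sqrt{KT}$ rate by discretizing the price, as we do. Our lower bound uses the uninformative-price argument of Keskin and Zeevi [2014]. Xu et al. [2025] and Zhang et al. [2026] study pricing under censoring when an adversary sets the inventory.

**Inventory control.** Huh and Rusmevichientong [2009] keep a target stock level and control the excess over it by a queueing argument. Ding et al. [2024], HDZ, and Pineci and Xu [2026] develop this idea, and Lemma 1 is a variant of it. Stockouts serve as renewal points in Zhang et al. [2018]. Agrawal and Jia [2022] analyze inventory learning as an average-reward problem.

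**Joint pricing and inventory control.** Chen et al. [2021, 2024] treat censored demand without contexts. Han, Liang et al. [2026] treat nonparametric contexts without carryover and leave dynamic inventory states open. From Chen et al. [2024] and Han, Liang et al. [2026] we take the observation that the visible part of demand identifies profit up to an additive constant.

**Contextual bandit.** Keeping the design independent of the noise goes back to Auer [2002]; see also Chu et al. [2011] and Li et al. [2017]. Our estimator is a recursive form of the one-step correction of Bickel [1975]. Pessimism lets us cover only the optimal policy, as in Jin et al. [2021].

**Notations.** We write $s^+=\max\{s,0\}$ and $\|u\|_A=(u^\top Au)^{1/2}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Basic Setting

Contexts $x_t\in\mathcal X$ are i.i.d. with unknown law $\mu$. Demand is $D_t=\lambda(x_t,p_t)+\epsilon_t$. The noises are i.i.d. with mean zero and unknown law $F$, and are independent of the contexts. The holding cost $h>0$ and the lost-sales penalty $b\ge0$ are known. Prices are nonnegative and $b+p_{\min}>0$.

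**Decision dynamics.** Starting from $I_1=0$, period $t$ proceeds as follows.

1. The firm sees $x_t$ and the inventory $I_t$.
2. It chooses $p_t\in[p_{\min},p_{\max}]$ and $y_t\ge I_t$.
3. It observes $o_t=\min\{D_t,y_t\}$ and earns $p_to_t-b(D_t-y_t)^+-h(y_t-D_t)^+$.
4. Inventory becomes $I_{t+1}=\rho(y_t-D_t)^+$, where $\rho\in[0,1]$ is unknown.

The expected profit of one period is
$$Q(x,p,y)=(p+b)y-b\lambda(x,p)-(p+b+h)\,\mathbb E(y-\lambda(x,p)-\epsilon)^+ .$$

**Full information benchmark.** Let $\mathrm{OPT}_T$ be the supremum of the expected total profit over admissible policies that know $(\lambda,F,\mu,\rho)$. The regret is
$$\mathcal R(T)=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^TQ(x_t,p_t,y_t).$$
HDZ compare instead with the myopic value $\mathrm{MYO}_T=T\,\mathbb E\max_{p,y}Q(x,p,y)$.

**Proposition 1.** *For each instance, either $\mathrm{OPT}_T=\mathrm{MYO}_T$ for all $T$, or every policy has regret $\Omega(T)$ against $\mathrm{MYO}_T$.*

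*Proof.* Ordering is free, so a firm that starts empty can imitate one with any initial stock. Hence $\mathrm{OPT}_{s+t}\le\mathrm{OPT}_s+\mathrm{OPT}_t$. The gap $\mathrm{MYO}_T-\mathrm{OPT}_T$ is thus nonnegative and superadditive. If it is positive once, it grows linearly. ∎

The second case does occur. Take $\rho=b=1$, $h=5/2$, prices in $[1,2]$, $x$ uniform on $\{0,1\}$, $\epsilon=\pm1/4$, and $\lambda=1/4+x(2-p)/4$. The unique myopic decisions $(p,y)$ are $(2,1/2)$ at $x=0$ and $(1,1/4)$ at $x=1$. With probability $1/2$, the first leaves too much stock for the second.

**Assumptions.** We use two.

**Assumption 1.** *$\lambda(x,p)=\theta^{*\top}\phi(x,p)$ for a known map $\phi$ into $\mathbb R^K$. For a known $S\ge1$, we have $\|\theta^*\|_2\le S$ and $\|\phi\|_2\le S$, and $\lambda(x,\cdot)$ is $S$-Lipschitz.*

**Assumption 2.** *For all $(x,p)$ and all $\epsilon$ in the support of $F$, we have $0\le\lambda(x,p)+\epsilon\le1$. Also $\lambda\ge\lambda_{\min}$ for a known $\lambda_{\min}>0$.*

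The bound $1$ fixes the unit of demand, and $S$ will enter only through a logarithm. A positive $\lambda_{\min}$ exists whenever the noise is not identically zero, because demand is nonnegative.

## 3 Algorithm Design

The policy works in epochs. It holds a pessimistic estimate of profit with accuracy $\Delta$, and each epoch halves $\Delta$. Set
$$\Lambda=\frac{3h}{\lambda_{\min}},\qquad L=p_{\max}+b+h+\Lambda,\qquad \alpha=\frac{\min\{b+p_{\min},h\}}{L}\le\frac12,$$
$$d=K+1,\qquad \ell=\lceil C_0\log(2ST)\rceil,\qquad \kappa=\sqrt d\,\ell^2,$$
where $C_0$ is a large constant. An epoch with accuracy $\Delta$ uses
$$\omega=\Delta/\ell^2,\qquad n=\lceil\ell^{10}/\Delta^2\rceil .$$
Let $\mathcal P$ be the price grid of mesh $1/(ST)$ starting at $p_{\min}$. Let $\mathcal Y$ be the multiples of $T^{-2}$ in $[0,2]$. An *action* is a triple $a=(x,p,y)\in\mathcal X\times\mathcal P\times\mathcal Y$. All choices below are made by fixed tie-breaking rules.

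**Virtual inventory.** The policy selects $a_t=(x_t,p_t,\hat y_t)$ and stocks $y_t=\max\{I_t,\hat y_t\}$. It draws $U_t$ uniformly from $[0,1/T]$ and works with
$$\xi_t=\epsilon_t+U_t,\qquad \tilde D_t=D_t+U_t .$$
The distribution function $H$ of $\xi_t$ is $T$-Lipschitz. The quantity $\min\{\tilde D_t,\hat y_t\}=\min\{o_t+U_t,\hat y_t\}$ is observed. A *probe* is a period with $\hat y_t=2$, which reveals $\tilde D_t$.

The *virtual inventory* is $J_1=0$, $J_{t+1}=\rho(\hat y_t-\tilde D_t)^+$. We allow $\hat y_t<J_t$, at a charge of $\Lambda$ per unit.

Let $\mathcal V$ be the set of nonincreasing $\Lambda$-Lipschitz functions on $[0,2]$ that vanish at $0$. For $v\in\mathcal V$, put $\chi_{p,v}(s)=v(\rho\bar s)-(p+b+h)\bar s$, where $\bar s$ is $s$ clipped to $[0,2]$. This function is $L$-Lipschitz. Define
$$Q_v(a)=(p+b)y-b\lambda(x,p)+\mathbb E\,\chi_{p,v}(y-\lambda(x,p)-\xi).$$
This is the expected profit under $\tilde D$ plus the continuation value $v$, and $|Q_v|\le5L$. The *virtual payoff* is $\Pi_t=Q_0(a_t)-\Lambda(J_t-\hat y_t)^+$.

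**Plans.** A *model* is a family $(\underline Q_v)_{v\in\mathcal V}$ of functions of actions with $|\underline Q_v-\underline Q_{v'}|\le\|v-v'\|_\infty$. A *menu* $\mathcal M$ is a set of actions containing at least one for each context. Given a model, a menu and a bonus function $B$, let
$$f_{v,J}(x)=\max_{a=(x,p,y)\in\mathcal M}\{\underline Q_v(a)+B(a)-\Lambda(J-y)^+\}.$$
To compute a *plan*, observe the next $n$ contexts $x^1,\dots,x^n$ and find $g\in\mathbb R$ and $v\in\mathcal V$ with
$$g+v(J)=\frac1n\sum_{i=1}^nf_{v,J}(x^i)\qquad(0\le J\le2).\tag{1}$$
The right side, minus its value at $J=0$, is a continuous map of the compact convex set $\mathcal V$ into itself. A solution therefore exists by Schauder's theorem. The plan plays the maximizer in $f_{v,J_t}(x_t)$.

Each epoch has a *default plan*, which is followed whenever nothing else is specified. A *run* is a maximal stretch of periods under one plan. A probe overrides the default plan for one period without ending its run. At the start of each run we *reset* $J$ to $0$.

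**Search.** The routine $\mathrm{Search}(A,q)$ takes a subset $A$ of the current menu. It either collects samples from $A$ or certifies that an optimal policy rarely uses $A$.

It computes a plan with bonus $B=(\ell\Delta/q)\mathbf 1_A$ and runs it. The first period with $a_t\in A$ is *kept*. A later period $t$ with $a_t\in A$ is kept if $J_s=0$ for some $s\le t$ after the previous kept period. The search *succeeds* as soon as $N=\lceil qn/(4\ell)\rceil$ periods have been kept. It *fails* if this has not happened after $n$ periods of the run.

**Regression from censored sales.** A *pilot* $(\mathcal G,m,r)$ consists of a set of contexts, a demand estimate and a radius. It is *valid with offset $c$* if $|m-\lambda-c|\le r$ on $\mathcal G\times\mathcal P$.

Suppose we have residuals $R_i=\tilde D_i-m(x_i,p_i)$ from $N_0=\lceil2\kappa^2\ell^3\rceil$ probes in $\mathcal G$. Call a closed interval *heavy* if it contains at least a fraction $1/\ell$ of them. Given a heavy interval $[u,u+W]$ with $W=\kappa r$, define
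$$k(s)=\Big(1-\frac{\operatorname{dist}(s,[u,u+W])}{W}\Big)^+,\qquad \bar k=\frac1{N_0}\sum_ik(R_i)\ge\frac1\ell .$$
Define the score $\psi$ by $\psi'=k/\bar k$ and $\sum_i\psi(R_i)=0$.

The estimator processes new samples in order. Write $\bar\phi=(\phi,1)\in\mathbb R^d$, and start from $\hat\lambda_0=0$ and $V_0=(ST)^{-6}I$. For sample $i$, let $\hat m_i$ be $\hat\lambda_{i-1}(x_i,p_i)$ clipped to within $7r$ of $m(x_i,p_i)$. Set
$$Y_i=\hat m_i+\psi(\tilde D_i-\hat m_i),\qquad V_i=V_{i-1}+\bar\phi_i\bar\phi_i^\top,$$
$$\hat\lambda_i=\bar\phi^\top V_i^{-1}\sum_{j\le i}\bar\phi_jY_j,\qquad w_i=W\ell^2\,\|\bar\phi\|_{V_i^{-1}} .$$
We omit the index for the current estimate $\hat\lambda$ and width $w$. The score is constant above $u+2W$, and $7r\le W$. Hence $Y_i$ is observable whenever
$$\hat y_i\ge m(x_i,p_i)+u+3W.\tag{2}$$

Calibration sharpens the pilot until its error is small relative to the spread of the noise.

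> **Algorithm 1: Calibration.** Start from $(\mathcal G,m,r)=(\mathcal X,0,1)$.
>
> 1. Set $W=\kappa r$. Probe the next $N_0$ contexts in $\mathcal G$ at price $p_{\min}$. Let $\hat H$ be the empirical distribution function of their residuals.
> 2. If no interval of length $W$ is heavy, go to step 5. Otherwise start the estimator with a heavy one.
> 3. Whenever $x_t\in\mathcal G$ and $w(x_t,p)>r/2$ for some $p\in\mathcal P$, probe at such a price and add the sample. Stop after $\lceil\ell^2/\omega\rceil$ consecutive periods without a probe.
> 4. Replace the pilot by $(\{x\in\mathcal G:\max_pw(x,p)\le r/2\},\hat\lambda,r/2)$ and return to step 1.
> 5. Output the *band* $\mathcal B=\{a:x\in\mathcal G,\ \alpha/2\le\hat H(y-m(x,p))\le1-\alpha/2\}$ and the menu $\mathcal M=\mathcal B\cup\{a:y=0\}$.
> 6. Let $u^*=\min\{s:\hat H(s)\ge\alpha/2\}$. Find $W'=(3/2)^iW$, with integer $i\ge0$, such that $[u^*-3W',u^*-2W']$ is heavy. Output the estimator for this interval and the pilot $(\mathcal G,m,W'/\kappa)$.

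The output estimator satisfies (2) at every action in $\mathcal B$. The next routine uses it to learn $Q_v$, up to a constant, on a set that an optimal policy leaves with probability $O(q)$.

> **Algorithm 2: Level $q$.** Set $\delta=\omega/q$ and start the estimator with no samples.
>
> 1. Call $\mathrm{Search}(\{a\in\mathcal B:w(x,p)>\delta\},q)$. On success, add the kept samples and repeat. At the first failure, freeze $\hat\lambda$ and put $\mathcal K=\{a\in\mathcal B:w(x,p)\le\delta\}$ and $z(a)=y-\hat\lambda(x,p)$.
> 2. Set $i_-=\lfloor-30/\delta\rfloor$ and $i_+=\lceil30/\delta\rceil$. While $i_+-i_->1$, let $i=\lfloor(i_-+i_+)/2\rfloor$ and call $\mathrm{Search}(\{a\in\mathcal K:z(a)\ge i\delta\},q)$. Set $i_-=i$ on success and $i_+=i$ on failure.
> 3. Put $\mathcal C_q=\{a\in\mathcal K:z(a)<i_+\delta\}$. From the last success in step 2, take the observable values $Z_j=\min\{\tilde D_j-\hat\lambda(x_j,p_j),\,i_-\delta\}$. On $\mathcal C_q$ define
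> $$\hat Q^q_v(a)=(p+b)y-b\hat\lambda(x,p)+\frac1N\sum_{j=1}^N\chi_{p,v}(z(a)-Z_j).$$

> **Algorithm 3: Joint pricing and stocking.** Probe in period 1 and read off $\rho=I_2/(2-o_1)$. Set $\Delta=1$ and $\underline Q_v\equiv-5L$. Until the first plan exists, use price $p_{\min}$ and target $0$. Repeat the following epoch.
>
> 1. Compute a plan with all actions allowed and no bonus. Make it the default plan.
> 2. If $\Delta\le\ell^6\sqrt{d/T}$, follow it to the end.
> 3. Run Algorithm 1. Then run Algorithm 2 for $q=1,\frac12,\frac14,\dots$, ending with the value in $(\omega/2,\omega]$.
> 4. Set $\underline Q_v(a)=\hat Q_v^q(a)-5L\omega/q$ for the largest $q$ with $a\in\mathcal C_q$. If there is none, set $\underline Q_v(a)=-25L$. Halve $\Delta$.

The policy stops at time $T$, wherever it is. If a step is undefined, it uses price $p_{\min}$ and target $0$ from then on.

## 4 Regret Analysis

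Throughout, $C$ denotes a constant bounded by a polynomial in $L$ and $1/\alpha$. It does not depend on $C_0$, which is chosen last and obeys a bound of the same kind.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $\mu$, $F$ and $\rho$, Algorithm 3 satisfies*
$$\mathcal R(T)\le C\big(\ell^{7}\sqrt{KT}+\ell^{15}K^2\big),\qquad \ell=\lceil C_0\log(2ST)\rceil .$$

Regret is also at most $CT$, and
$$\min\{T,\sqrt{KT}+K^2\}\le2\min\{K\sqrt T,\,K^{2/3}T^{2/3}\}.$$
So, up to logarithms, the theorem is at least as strong as both bounds of HDZ for all $K$ and $T$.

As in HDZ, knowledge of the scale can be traded for logarithms. Measure demand in units of $\log T$ and use $S=T$ and $\lambda_{\min}=\log^{-2}T$. These choices are valid for large $T$.

### 4.1 Preliminaries

We may assume $T\ge\ell^{15}K^2$, since otherwise the theorem is trivial. In $\mathrm{OPT}_T$ we may restrict to $y_t\le1$, because capping stock at $1$ preserves sales and admissibility.

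We may also assume $|\mathcal X|\le T^3$. To see this, let $\mu'$ be the empirical law of $T^3$ independent draws from $\mu$. A sample of size $T$ from $\mu'$ repeats an index with probability at most $1/T$. Averaged over $\mu'$, it is therefore within total variation $1/T$ of a sample from $\mu$. The algorithm does not use $\mu$, so its regret under $\mu$ is at most its average regret under $\mu'$ plus $C$.

We use four standard results.

- **Azuma–Hoeffding.** If martingale differences have conditional ranges of lengths $c_i$, their sum exceeds $s(\sum c_i^2)^{1/2}$ in absolute value with probability at most $2e^{-2s^2}$.
- **DKW** [Massart, 1990]. The empirical distribution function of $N$ i.i.d. variables has uniform error above $s$ with probability at most $2e^{-2Ns^2}$.
- **Uniform deviation.** Suppose a class of functions is bounded by $M$ and has sup-norm covers of radius $s$ and size at most $e^{M/s}$ for all $s>0$. With probability at least $1-e^{-\ell}$, all its empirical means over $n$ i.i.d. points are within $O(M\sqrt{\ell/n})$ of their expectations. This is Dudley's bound combined with the bounded-differences inequality. The class $\mathcal V$ has covers of size $e^{C/s}$ [van der Vaart and Wellner, 1996, §2.7 and §2.14].
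- **Elliptical potential** [Abbasi-Yadkori et al., 2011, Lemma 11]. For our matrices and $i\le T$,
$$\sum_{j\le i}\min\{1,\|\bar\phi_j\|^2_{V_{j-1}^{-1}}\}\le2\log\frac{\det V_i}{\det V_0}\le d\ell.\tag{3}$$

"With high probability" means with failure probability at most $T^{-4}$, conditionally on the history at the start of the step concerned. Each such claim is a union of polynomially many (in $ST$) events of probability at most $2e^{-\ell/C}$, so it holds for large $C_0$.

### 4.2 Inventory Feasibility and the Benchmark

We first show that the charge $\Lambda$ pays for all stock held above the target.

**Lemma 1.** *If $M$ is the number of resets, then*
$$\mathbb E\sum_tQ(x_t,p_t,y_t)\ge\mathbb E\sum_t\Pi_t-C(1+\mathbb EM).$$

*Proof.* Let $e_t=y_t-\hat y_t$. Let $s_1=0$ and $s_t=(\rho(\hat y_{t-1}-D_{t-1})^+-\hat y_t)^+$. Then $e_1=0$ and $e_t\le e_{t-1}+s_t$.

Suppose $e_{t_0-1}=0$ and $e_{t_0},\dots,e_t>0$. For $t_0\le i<t$ we have $0<y_{i+1}=I_{i+1}\le y_i-D_i$, and stock never exceeds $2$. It follows that, for every $t$,
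$$e_t\le\sum_{i\le t}s_i\,\mathbf 1\{D_i+\dots+D_{t-1}<2\}.$$
For fixed $i$, we have $\sum_{t\ge i}D_t\mathbf 1\{D_i+\dots+D_{t-1}<2\}\le3$. Each demand has conditional mean at least $\lambda_{\min}$, and $s_i$ is determined before $D_i$. Therefore $h\,\mathbb E\sum_te_t\le\Lambda\,\mathbb E\sum_ts_t$.

To finish, note that $Q(x_t,p_t,y_t)\ge Q_0(a_t)-he_t-C/T$. Also $s_t\le(J_t-\hat y_t)^++1/T$, except at a reset, where $s_t\le2$. ∎

Let $(g^*,v^*)$ solve the full-information version of (1):
$$g^*+v^*(J)=\mathbb E_{x\sim\mu}\max_{p\in\mathcal P,\ y\in[0,2]}\{Q_{v^*}(x,p,y)-\Lambda(J-y)^+\}.\tag{4}$$
A solution exists by the same fixed-point argument.

**Lemma 2.** *We have $\mathrm{OPT}_T\le Tg^*+C$. Moreover, there are a random state $J^*$ and a random action $a^*=(x^*,p^*,y^*)$, with $x^*\sim\mu$ independent of $J^*$, such that*
$$\alpha-1/T\le H(y^*-\lambda(x^*,p^*))\le1-\alpha,\tag{5}$$
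$$\mathbb E^*[Q_v(a^*)-\Lambda(J^*-y^*)^+-v(J^*)]\ge g^*-C/T\quad\text{for all }v\in\mathcal V.\tag{6}$$

Here and below, $\mathbb E^*$ and $\mathbb P^*$ integrate over $(J^*,a^*)$ only.

*Proof.* An admissible policy has $(I_t-y_t)^+=0$. Rounding its price to $\mathcal P$ and replacing $\epsilon$ by $\xi$ change profit plus continuation value by at most $C/T$. So (4) gives
$$\mathbb E[Q(x_t,p_t,y_t)+v^*(I_{t+1})-v^*(I_t)]\le g^*+C/T.$$
Summing proves the first claim.

Choose $z_-\le z_+$ with $H(z_-)=\alpha$ and $H(z_+)=1-\alpha$. Then $\lambda+z_\pm\in[0,2]$ everywhere. The maximand in (4) is Lipschitz in $y$. Its derivative is at least $p+b-L\,H(y-\lambda)$. For $y>J$, its derivative is at most $p+b-(p+b+h)H(y-\lambda)$. Hence it is nondecreasing below $\lambda+z_-$ and nonincreasing above $\max\{J,\lambda+z_+\}$.

Suppose $J\le\min_{x,p}\lambda(x,p)+z_+$. Then some maximizer has $y-\lambda\in[z_-,z_+]$, and the next state is at most $(z_+-\xi)^+$. Nonnegativity of demand gives $-\xi\le\min_{x,p}\lambda(x,p)$, so the next state satisfies the same bound as $J$.

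Play such maximizers for $T$ periods from $J_1=0$. By (4), the expected total virtual payoff is at least $Tg^*-C$. Let $(J^*,a^*)$ be the state and action of a uniformly random period, with the stock level rounded down to $\mathcal Y$. Rounding changes $H$ by at most $1/T$, which gives (5). The terms $v(J_{t+1})-v(J_t)$ telescope, which gives (6). ∎

### 4.3 Planning and Search

A model is *$\Delta$-accurate* if $|\underline Q_v|\le50L$ and, for some $|\bar c|\le18L$ and all $v\in\mathcal V$,
$$\underline Q_v+\bar c\le Q_v\ \text{ everywhere},\qquad \mathbb E^*[Q_v(a^*)-\underline Q_v(a^*)-\bar c]\le10L\Delta .$$
The initial model is $1$-accurate, with $\bar c=0$.

**Lemma 3.** *Compute a plan from a $\Delta$-accurate model, a menu with $\mathbb P^*(a^*\notin\mathcal M)\le\Delta$, and a bonus $0\le B\le2\ell^3$ that vanishes off the menu. Allow probes only if $B=0$. With high probability, for every $\tau$, the first $\tau$ periods of each run of this plan satisfy*
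$$-C\Delta(\tau+n)\le\sum_t(g^*-\Pi_t)\le\sum_tB(a_t)-\tau\,\mathbb E^*B(a^*)+C\Delta(\tau+n)+C\,\#\{\text{probes}\}.$$

*Proof.* The functions $f_{v,J}$ are bounded by $C\ell^3$, and
$$\|f_{v,J}-f_{v',J'}\|_\infty\le\|v-v'\|_\infty+\Lambda|J-J'|.$$
This class is fixed before the $n$ contexts are drawn. By uniform deviation, the solution of (1) satisfies
$$|g+v(J)-\mathbb E_{x\sim\mu}f_{v,J}(x)|\le C\ell^3\sqrt{\ell/n}\le\Delta\quad\text{for all }J.\tag{7}$$

Average (7) over $J^*$ and use $a^*$ as a candidate in the maximum. The event $a^*\notin\mathcal M$ costs at most $C\Delta$, since the bonus vanishes there. Accuracy and (6) give
$$g+\bar c\ge g^*+\mathbb E^*B(a^*)-C\Delta .$$

Let $\mathbb E_t$ condition on the history before $x_t$. Applying (7) at $J_t$ and using $\underline Q_v+\bar c\le Q_v$ gives
$$g+\bar c\le\mathbb E_t\big[\Pi_t+B(a_t)+v(J_{t+1})-v(J_t)+C\,\mathbf 1\{\text{probe}\}\big]+\Delta ,$$
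where $J_{t+1}$ is taken before any reset. Combine the last two displays and sum. The $v$ terms telescope. By Azuma–Hoeffding, the martingale term is at most $C\ell^3\sqrt{\ell\tau}\le C\Delta(\tau+n)$. This proves the right inequality.

The left inequality follows in the same way from $\mathbb E_t[\Pi_t+v^*(J_{t+1})-v^*(J_t)]\le g^*$, which is a consequence of (4). ∎

**Lemma 4.** *Let the model and menu be as in Lemma 3, and let $q>\omega/2$. Suppose every menu action leads to $J=0$ with probability at least $\alpha/4$. With high probability, $\mathrm{Search}(A,q)$ collects total bonus at most $\ell\Delta n/2$, and it fails only if $\mathbb P^*(a^*\in A)\le q$.*

*Proof.* With high probability, $J$ vanishes at least once in any $\ell$ consecutive periods of the run. Every visit to $A$ is then kept or occurs within $\ell-1$ periods after a kept one. So there are at most $\ell N\le qn/2$ visits, which proves the first claim.

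On failure, apply Lemma 3 with $\tau=n$ to get
$$n\frac{\ell\Delta}{q}\,\mathbb P^*(a^*\in A)\le\frac{\ell\Delta n}{2}+C\Delta n\le\ell\Delta n.\qquad∎$$

### 4.4 Estimation Under Censoring

Call a data set *exogenous* if it is an initial segment of a sequence $(x_i,p_i,\xi_i)$ whose noises are i.i.d. with law $H$, conditionally on all its design points $(x_i,p_i)\in\mathcal G\times\mathcal P$. The length of the segment may depend on the noises.

**Lemma 5.** *Let the pilot be valid with offset $|c|\le12$, with $r\le1$ and $W=\kappa r\ge T^{-2}$. Suppose the noises behind its $N_0$ residuals have an empirical distribution function within $1/(2\kappa\ell)$ of $H$. There is a number $c'$, determined by $\psi$ and $H$, with $|c'-c|\le6r$ and the following property. For exogenous data, with high probability,*
$$|\hat\lambda_i-\lambda-c'|\le w_i\quad\text{on }\mathcal X\times\mathcal P,\ \text{for all }i\le T.$$

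*Proof.* **The mean score is almost linear.** Put $\Psi(e)=\mathbb E\psi(\xi-e)$. The function $k$ is $1/W$-Lipschitz and has total variation $2$. So for $|e-c|\le8r$,
$$|\mathbb Ek(\xi-e)-\bar k|\le\frac1{\kappa\ell}+\frac{9r}{W}\le\frac{10}{\kappa}.$$
Dividing by $\bar k$ gives
$$|\Psi'(e)+1|\le\eta:=\frac{10}{\sqrt d\,\ell}\le\frac12\qquad(|e-c|\le8r).\tag{8}$$
The score has total variation $2W/\bar k\le2W\ell$. Compare $\Psi(c)$ first with the average of $\psi(\xi_i-c)$ over the residual sample, and then with the average of $\psi(R_i)$, which is zero. This gives
$$|\Psi(c)|\le\frac{2W\ell}{2\kappa\ell}+\frac r{\bar k}\Big(\bar k+\frac1\kappa\Big)\le3r .$$
By (8), the monotone function $\Psi$ has a unique zero $c'$, and $|c'-c|\le6r$.

**The responses are almost unbiased.** Condition on the whole design. Write $\lambda_i=\lambda(x_i,p_i)$ and $e_i=\hat m_i-\lambda_i-c'$. Clipping ensures $|c'+e_i-c|\le8r$. Given the earlier noises, $Y_i$ has mean $\hat m_i+\Psi(c'+e_i)$. By (8),
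$$Y_i=\lambda_i+c'+\nu_i+\zeta_i,\qquad|\nu_i|\le\eta|e_i|,$$
where the $\zeta_i$ are martingale differences with ranges of length at most $2W\ell$.

Fix $i$ and $(x,p)$. The coefficients $\gamma_j=\bar\phi(x,p)^\top V_i^{-1}\bar\phi_j$ are determined by the design, and $\sum_{j\le i}\gamma_j^2\le\|\bar\phi\|^2_{V_i^{-1}}$. With $\bar\theta=(\theta^*,c')$,
$$\hat\lambda_i-\lambda-c'=\sum_{j\le i}\gamma_j\zeta_j+\sum_{j\le i}\gamma_j\nu_j-\bar\phi^\top V_i^{-1}V_0\bar\theta .$$
Apply Azuma–Hoeffding to the first term and Cauchy–Schwarz to the other two, noting that $\|\bar\theta\|_{V_0}\le19T^{-3}\le W$. With high probability, for all $i$ and $(x,p)$,
$$|\hat\lambda_i-\lambda-c'|\le\Big(2W\ell^{3/2}+\eta\Big(\sum_{j\le i}e_j^2\Big)^{1/2}+W\Big)\|\bar\phi\|_{V_i^{-1}}.\tag{9}$$

**Induction.** For $i=0$, (9) gives the claim. Suppose it holds before $i$. The clipping interval contains $\lambda_j+c'$, so for $j\le i$,
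$$|e_j|\le\min\{14r,\,w_{j-1}(x_j,p_j)\}\le W\ell^2\min\{1,\|\bar\phi_j\|_{V_{j-1}^{-1}}\}.$$
By (3), the middle term in (9) is at most $\eta W\ell^2\sqrt{d\ell}=10W\ell^{3/2}$. The whole factor is at most $13W\ell^{3/2}\le W\ell^2$. ∎

**Lemma 6.** *With high probability, Algorithm 1 uses at most $Cd^2\ell^{10}$ probes and $Cd^2\ell^{14}/\Delta$ periods, and its output has these properties.*

1. *$\mathbb P^*(a^*\notin\mathcal B)\le\omega$.*
2. *Every action in $\mathcal M$ leads to $J=0$ with probability at least $\alpha/4$.*
3. *Step 6 finds some $W'\le2$, and the output estimator meets the hypotheses of Lemma 5.*

*Proof.* By DKW, each residual sample has the accuracy required in Lemma 5. We show by induction that every pilot is valid. The first is valid with offset $0$.

For a valid pilot, an interval of length $W$ contains at most a fraction
$$T(W+2r)+\frac1{\kappa\ell}\le2TW+\frac1{2\ell}$$
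of the residuals. So the loop continues only if $W\ge1/(4\ell T)$. Every width used is thus at least $T^{-2}$, and there are at most $\ell$ iterations.

The probes in step 3 are selected by the contexts alone, so their data are exogenous. By Lemma 5, the next pilot is valid and its offset moves by at most $6r$. The radii halve from $1$, so all pilot offsets are at most $12$ in absolute value.

Each probe in step 3 has $\|\bar\phi\|_{V^{-1}}>1/(2\kappa\ell^2)$. By (3), there are at most $4d^2\ell^9$ of them per iteration. If the contexts that trigger a probe have mass above $\omega/\ell$, then $\ell^2/\omega$ periods pass without one with probability at most $e^{-\ell}$. Each iteration therefore removes mass at most $\omega/\ell$, and $\mu(\mathcal G)\ge1-\omega$ throughout. With high probability, each probe in step 1 then waits at most $\ell$ periods. The stated counts follow.

At the exit, fix $x\in\mathcal G$, $p\in\mathcal P$ and $y$, and put $s=y-m(x,p)$. The conditions $\xi_i\le y-\lambda(x,p)$ and $R_i\le s$ can differ only when $|R_i-s|\le2r$. No interval of length $W\ge4r$ is heavy, so
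$$|H(y-\lambda(x,p))-\hat H(y-m(x,p))|\le2/\ell .$$
By (5), $a^*\in\mathcal B$ whenever $x^*\in\mathcal G$, which proves property 1. A band action stocks out with probability at least $\alpha/2-2/\ell\ge\alpha/4$, and target $0$ always does. This proves property 2.

At least a fraction $\alpha/2-2/\ell\ge\alpha/4$ of the residuals lie in $(-\infty,u^*-2W]$. The intervals in step 6 cover this half-line. All residuals lie within $4$ of $u^*$, so only the $O(\log T)$ intervals with $W'\le2$ can contain any. For large $C_0$, one of them is heavy. Enlarging the radius to $W'/\kappa\le1$ preserves validity, which proves property 3. ∎

**Lemma 7.** *If an epoch starts with a $\Delta$-accurate model and is completed, then with high probability its new model is $\Delta/2$-accurate. The epoch calls Search at most $Cd\ell^2$ times.*

*Proof.* Condition on the conclusions of Lemma 6, so that Lemma 4 applies. Fix a level $q$. Then $\delta\le2$ and $N\delta^2\ge n\omega^2/(4\ell)\ge\ell^5/4$.

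**Number of searches.** A success in step 1 adds $N$ vectors with $\|\bar\phi\|^2_{V^{-1}}>\delta^2/(4\ell^4)\ge1/N$. Since
$$\det\Big(V+\sum_j\bar\phi_j\bar\phi_j^\top\Big)\ge\Big(1+\sum_j\|\bar\phi_j\|_{V^{-1}}^2\Big)\det V,$$
it at least doubles $\det V$. By (3), there are at most $d\ell$ successes. Bisection takes at most $\ell$ searches, and there are at most $\ell$ levels.

**The data of step 1 are exogenous.** Consider an unlimited version of step 1, with no horizon, in which each search runs until it has kept $N$ periods, possibly forever. It agrees with the real process until the first failure or the horizon. The real data are thus an initial segment of its data.

Generate the unlimited version from four independent streams of fresh draws:

1. the contexts used to compute plans;
2. the contexts and noises from the start of a search run, or from the first time $J=0$ after a kept period, up to the selection of the next kept action;
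3. the noises of kept periods;
4. all remaining draws.

The past determines which stream is used next, so the law of the process is unchanged. Each segment fed by stream 2 starts from $J=0$. Each return to $J=0$ takes finite time almost surely, by Lemma 6. The searched set depends only on earlier design points, and the plan depends only on that set and stream 1.

By induction, the entire design is a function of streams 1 and 2. It is therefore independent of stream 3. Lemma 5 now gives
$$|\hat\lambda-\lambda-c'|\le\delta\quad\text{on }\mathcal K.\tag{10}$$
Here $|c'|\le18$. All levels use the same score, so they share the same $c'$.

**Coverage.** By (10), $|z|\le23$ on $\mathcal K$. If $i_-$ never moves, then $\mathcal C_q$ is empty and step 3 needs no samples. The set $\mathcal K\setminus\mathcal C_q$ is either empty or the subject of a failed search, and $\mathcal B\setminus\mathcal K$ is the subject of a failed search. Lemmas 4 and 6 give
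$$\mathbb P^*(a^*\notin\mathcal C_q)\le\omega+2q\le4q.\tag{11}$$

**Error on $\mathcal C_q$.** Let $a\in\mathcal C_q$, so $z(a)<(i_-+1)\delta$. We make three replacements in the sum defining $\hat Q_v^q(a)$.

First, remove the truncation in $Z_j$. When it is active, both arguments of $\chi_{p,v}$ are below $\delta$, so each term changes by at most $L\delta$.

Second, replace the resulting argument by $y-\lambda(x,p)-\xi_j$. By (10), applied at $a$ and at sample $j$, each term changes by at most $2L\delta$.

Third, replace the average by its expectation. A period is kept before its noise is drawn, so the kept noises of any search are an initial segment of an i.i.d. sequence. Apply DKW to its first $N$ terms, with a union bound over searches. The uniform error is at most $\sqrt{\ell/N}\le\delta/2$. The noise lies in an interval of length at most $2$, so this replacement costs at most $L\delta$, simultaneously for all $a$ and $v$.

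Including the term $b\hat\lambda$, we obtain
$$|\hat Q_v^q+bc'-Q_v|\le5L\omega/q\quad\text{on }\mathcal C_q.$$

**Accuracy.** Take $\bar c=bc'$. The gap $Q_v-\underline Q_v-\bar c$ lies in $[0,10L\omega/q]$ on actions assigned to level $q$, and in $[0,48L]$ on unassigned actions. Also $|\underline Q_v|\le50L$.

An action assigned to $q<1$ lies outside $\mathcal C_{2q}$. By (11), this has $\mathbb P^*$-probability at most $8q$. Unassigned actions have probability at most $4\omega$. The expected gap is therefore at most $CL\ell\omega=CL\Delta/\ell\le5L\Delta$. ∎

### 4.5 Proof of Theorem 4.1

Apply Lemmas 3–7 in chronological order, up to the first failure of a high-probability claim. There are at most $CT$ applications. With probability at least $1-1/T$, none fails and every model has its stated accuracy. Work on this event.

Consider an epoch with $\Delta>\ell^6\sqrt{d/T}$, together with the at most $4n$ periods used to compute the next default plan. By Lemmas 6 and 7, it contains at most

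- $Cd\ell^2$ runs,
- $Cd^2\ell^{10}$ probes, and
- $C(d\ell^2n+d^2\ell^{14}/\Delta)$ periods.

Each search collects bonus at most $\ell\Delta n/2$. Summing Lemma 3 over the runs gives
$$\sum_{t\text{ in the epoch}}(g^*-\Pi_t)\le C\big(d\ell^3\Delta n+d^2\ell^{14}\big)\le C\Big(\frac{d\ell^{13}}{\Delta}+d^2\ell^{14}\Big).$$
This also holds if the horizon cuts the epoch short.

There are at most $\ell$ such epochs, and $1/\Delta$ doubles from one to the next. Together they contribute at most $C(\ell^7\sqrt{dT}+d^2\ell^{15})$. The periods before the first plan contribute at most $C\ell^{10}$. The final run contributes at most $C\Delta(T+n)\le C\ell^7\sqrt{dT}$. There are at most $Cd\ell^3$ resets.

The complementary event contributes at most $C$ in expectation, including its resets. By Lemmas 1 and 2,
$$\mathcal R(T)\le\mathbb E\sum_t(g^*-\Pi_t)+C(1+\mathbb EM)\le C\big(\ell^7\sqrt{KT}+\ell^{15}K^2\big).\qquad∎$$

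### 4.6 Lower Bound for Strongly Concave Revenue

**Theorem 4.2.** *Let $T\ge K\ge2$, $b=h=1$, $[p_{\min},p_{\max}]=[1,2]$ and $\rho\in[0,1]$. There is a family of instances on which every policy has worst-case regret at least $c_1\sqrt{KT}$, for an absolute constant $c_1>0$. The instances satisfy Assumptions 1 and 2 with $S=O(\sqrt K)$ and $\lambda_{\min}=1/5$. In each of them, $G(x,p)=\max_yQ(x,p,y)$ is strongly concave in $p$ with an interior maximizer, and $\mathrm{OPT}_T=\mathrm{MYO}_T$.*

We use the van Trees inequality [Gill and Levit, 1995]. Suppose the likelihood is absolutely continuous in a scalar parameter and has mean-zero score. Suppose the prior density is absolutely continuous and vanishes at the ends of its interval. Then every estimator has Bayes squared error at least the reciprocal of the sum of the expected Fisher information of the data and the Fisher information of the prior.

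*Proof.* Let the noise have density $100\cos^2(50\pi u)$ on $[-0.01,0.01]$. Extended by zero, this density is continuously differentiable and has finite Fisher information $\mathcal I$ for location. The newsvendor cost
$$\Gamma(p)=\min_z\{(1+p)\mathbb E(\epsilon-z)^++\mathbb E(z-\epsilon)^+\}$$
is smooth on $[1,2]$ and lies in $[0,0.01]$.

Let $x$ be uniform on the unit vectors $\mathbf e_1,\dots,\mathbf e_{K-1}$. With $s=p-3/2$, set
$$\lambda(x,p)=\frac{\Gamma(p)+1/2-s^2/10}{p}+(\vartheta^\top x)\frac sp,\qquad|\vartheta_i|\le\frac1{20}.$$
This uses $K$ basis functions, and $0.22\le\lambda\le0.54$. We have
$$G(\mathbf e_i,p)=p\lambda(\mathbf e_i,p)-\Gamma(p)=\frac12-\frac{s^2}{10}+\vartheta_is .$$
The maximizer $s=5\vartheta_i$ is interior, and the loss at $s$ is $(s-5\vartheta_i)^2/10$. Myopic leftovers are at most $0.02$, while myopic targets exceed $0.2$. Hence $\mathrm{OPT}_T=\mathrm{MYO}_T$.

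Put $\tau=T/(K-1)$ and $\sigma=\tau^{-1/4}/20$. Draw the $\vartheta_i$ independently with density $\sigma^{-1}\cos^2(\pi\vartheta/(2\sigma))$ on $[-\sigma,\sigma]$. This prior has information $\pi^2/\sigma^2=400\pi^2\sqrt\tau$. Reveal all demands to the policy, which can only help it.

Let $s_{t,i}$ be the centered price the policy would choose if $x_t=\mathbf e_i$, and put
$$A_i=\frac1{K-1}\sum_{t=1}^T\mathbb E(s_{t,i}-5\vartheta_i)^2 .$$
The Bayes regret is at least $\sum_iA_i/10$.

Treat the policy's random seed and the other coordinates of $\vartheta$ as part of the data. The scores of successive demands are martingale differences. So the expected information about $\vartheta_i$ in any history is at most
$$\frac{\mathcal I}{K-1}\sum_t\mathbb Es_{t,i}^2\le\mathcal I(2A_i+50\tau\sigma^2)\le C(A_i+\sqrt\tau).$$
Apply van Trees to each estimator $s_{t,i}/5$ and sum over $t$. This gives $A_i(A_i+\sqrt\tau)\ge\tau/C$, so $A_i\ge\sqrt\tau/C$. Summing over $i$ gives Bayes regret at least $\sqrt{(K-1)T}/C$, with $C$ absolute. ∎

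## 5 Conclusion

For contextual pricing and stocking with $K$ basis functions, censored demand and carryover, the minimax regret is $\tilde\Theta(\sqrt{KT})$ once $T\ge K^3$. This rate needs neither concavity nor a noise density, and it holds against the optimal dynamic policy.

Two questions remain. The additive $K^2$ term comes from calibration and is not matched by our lower bound, so the exact rate for $K<T<K^3$ is open. Our logarithmic factors are also much larger than those of HDZ, and we have not tested the policy numerically. A simpler policy with the same rate would be useful in practice.
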